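# The Split Common Fixed Point Problem for Nonnegative Matrices: Nearly Optimal Matrix-Vector Complexity without the Matrix Norm

Claude

*Autonomous unpublished manuscript*

We study the split common fixed point problem for directed operators and a nonnegative $M\times N$ matrix $A$. We assume that there is a nonnegative solution $x^*$ and that upper bounds on $\|x^*\|$ and $\|Ax^*\|$ are given. We construct a deterministic algorithm that reaches accuracy $\varepsilon$, relative to these bounds, with $O(\varepsilon^{-1}\log^4(M+N))$ products by $A$ and its transpose. No matrix is inverted, and neither the norm nor the conditioning of $A$ enters this count. The fixed point sets are arbitrary closed convex sets and the norms are arbitrary symmetric norms. Evaluations of the operators, up to a prescribed residual tolerance, are counted separately. We also prove that, in dimension polynomial in $1/\varepsilon$, every randomized algorithm needs $\Omega(1/\varepsilon)$ products in the Euclidean norm and in every other $\ell_a$ norm.

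## 1. Introduction

This paper asks how many multiplications by the matrix are needed to solve a split problem. We answer the question, up to logarithmic factors, for nonnegative matrices and nonnegative solutions, with the error measured relative to the size of a solution. The problem was posed by Censor and Segal [9].

**Problem 1.1 (The split common fixed point problem, SCFPP).** *Let $U_1,\dots,U_p$ be operators on $R^N$, let $T_1,\dots,T_r$ be operators on $R^M$, and let $A$ be a real $M\times N$ matrix. Find*
$$x^*\in C:=\cap_{i}\operatorname{Fix}U_i\quad\text{with}\quad Ax^*\in Q:=\cap_j\operatorname{Fix}T_j. \tag{1}$$

Its main application is intensity-modulated radiation therapy (IMRT) [6, 8]. There $x$ lists beam intensities and $Ax$ lists doses, so $A$ and $x$ are nonnegative. The matrix is very large, while the constraints on the dose are comparatively simple.

The first algorithms for split problems, due to Censor and Elfving [7], invert matrices. Byrne's CQ-algorithm [5] and its extension to directed operators [9],
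$$x^{k+1}=U\big(x^k+\gamma A^t(T-I)Ax^k\big),\qquad 0<\gamma<2/\|A\|_2^2, \tag{2}$$
only multiply by $A$ and by its transpose $A^t$. In return their speed depends on $\|A\|_2$. Even with orthogonal projections and acceleration [3], the bound on the number of products needed to pass from $x^0=0$ to $\operatorname{dist}(Ax,Q)\le\varepsilon\|Ax^*\|_2$ is of order
$$\frac{\|A\|_2\,\|x^*\|_2}{\|Ax^*\|_2}\cdot\frac1\varepsilon . \tag{3}$$
The first factor can be as large as the condition number of $A$.

We show that this factor can be replaced by $\log^4(M+N)$. Suppose that $A\ge0$ and that a solution $x^*\geq0$ satisfies $\|x^*\|\le R_1$ and $\|Ax^*\|\le R_2$, where $R_1,R_2$ are given. The two norms may be any symmetric norms. Suppose that the operators are directed and that $U_i-I$ and $T_j-I$ are closed at $0$, as in [9]. Run with a sufficiently small tolerance on the operator residuals, our algorithm finds $x\ge0$ with
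$$\operatorname{dist}(x,C)\le\varepsilon R_1,\qquad \operatorname{dist}(Ax,Q)\le\varepsilon R_2 \tag{4}$$
after $O(\varepsilon^{-1}\log^4(M+N))$ products. The tolerance does not affect this count. For matrices and solutions of arbitrary sign the same holds with $R_2\ge\|\,|A|\,|x^*|\,\|$, if products by the entrywise modulus $|A|$ are available. We also prove that the order $1/\varepsilon$ cannot be improved, even by a randomized algorithm that knows the sets completely.

These results concern products with the matrix. Between products the algorithm evaluates the operators and solves convex programs that do not involve $A$, and we assume that this is done exactly. Our bound on the number of evaluations is polynomial in the dimensions and in the reciprocal accuracies, but it is not optimized. Neither are the constants.

Bounds free of the scale of a nonnegative matrix were known for special sets. Allen-Zhu and Orecchia [1] treat packing and covering linear programs, and Diakonikolas, Li, Padmanabhan and Song [13] treat nonnegative least squares, both by randomized coordinate methods. Mahoney, Rao, Wang and Zhang [16] solve mixed packing and covering programs in $\tilde O(\varepsilon^{-3})$ parallel iterations. The closest result is that of Diakonikolas and Kornowski [12]. They solve packing and covering programs with $\tilde O(1/\varepsilon)$ products, using coupled entropies and mirror-prox iterations, and give a nearly matching lower bound in their oracle model. We know of no earlier bound of this kind for general convex sets or general symmetric norms.

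Coupling the primal and dual regularizers through $|A|$ is Sherman's idea [20]; see also [4, 11, 14]. Our basic step is of the type of Nemirovski [17] and Tseng [22]. The main new device deals with the fact that the sizes of the individual coordinates of $Ax^*$ are unknown. Every row is imposed at all dyadic scales, each copy has a price, and the algorithm may abandon copies. One potential function controls both the error on the remaining copies and the total price of the abandoned ones.

Section 2 collects preliminaries. Section 3 treats a linear system with priced rows, and Section 4 derives the algorithm for the SCFPP. Section 5 proves the lower bound. Section 6 discusses the inconsistent case and other applications.

## 2. Directed operators and symmetric norms

Inequalities, moduli, logarithms and products $\circ$ of vectors are taken entrywise, $\mathbf 1$ is the vector of ones, and $\alpha_+:=\max\{\alpha,0\}$. Put $H(x,y):=\{z\mid\langle z-y,x-y\rangle\le0\}$.

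**Definition 2.1 ([2, 9]).** An operator $T$ is *directed* if $\operatorname{Fix}T\subseteq H(y,Ty)$ for all $y$. We say that $T-I$ is *closed at $0$* if $y^k\to y$ and $Ty^k-y^k\to0$ imply $Ty=y$.

Orthogonal projections, subgradient projectors and the $E$-$\delta$ operators of [9] have both properties. An $E$-$\delta$ operator for the set $\{e\le0\}$, with $e$ convex, also satisfies $\delta e(y)\le\|Ty-y\|_2$; see [9, (20)].

Given operators $T_1,\dots,T_r$, a compact set $\Omega$ and $\theta>0$, let
$$F_\theta:=\{y\in\Omega\mid \|T_jy-y\|_2\le\theta\text{ for all }j\}. \tag{5}$$

**Lemma 2.2.** *Let the $T_j$ be directed, with $T_j-I$ closed at $0$ and $Q=\cap_j\operatorname{Fix}T_j\neq\varnothing$. Then $\sup\{\operatorname{dist}(y,Q)\mid y\in\operatorname{conv}F_\theta\}\to0$ as $\theta\to0$. If $T_j$ is an $E$-$\delta$ operator for $\{e_j\le0\}$, then $e_j\le\theta/\delta$ on $\operatorname{conv}F_\theta$.*

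**Proof.** The functions $\operatorname{dist}(\cdot,Q)$ and $e_j$ are convex, so it suffices to consider points of $F_\theta$. If $y^k\in F_{\theta_k}$ and $\theta_k\to0$, then $\{y^k\}$ is bounded and its cluster points lie in $Q$. This proves the first claim. The second follows from the inequality above. $\square$

A norm on $R^M$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it so that coordinate vectors have norm $1$. Such a norm is monotone in $|y|$ and lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Let $\varphi(d)$ be the norm of a vector with $d$ ones and zeros elsewhere. Then $\varphi(d)\le d$ and $\varphi(d')\le\lceil d'/d\rceil\varphi(d)$.

The powers of two $d=1,2,4,\dots$ not exceeding $M$ are called *levels*. Reducing a symmetric norm to logarithmically many levels is a familiar idea, see, e.g., [10]. We need it in the following form.

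**Lemma 2.3.** *Let $R>0$ and $\tau_d:=R/\varphi(d)$.*

*(i) If $y\ge0$ and $\|y\|\le R$, then $\sum_j(y_j/\tau_d-1)_+\le d$ for every level $d$, and the sum vanishes for $d=1$.*

*(ii) Let $E_d$ be index sets with $E_1=\varnothing$. If $|y_j|\le\tau_d$ for every level $d$ and every $j\notin E_d$, then $\|y\|\le R\big(2+\sum_{d\ge2}(1+2|E_d|/d)\big)$.*

**Proof.** (i) Fewer than $d$ entries exceed $\tau_d$, since otherwise $\|y\|>\tau_d\varphi(d)=R$. Keep only the $d$ largest entries of $y$ and average over their permutations. This shows that their mean is at most $\tau_d$, and the claim follows.

(ii) Let $D$ be the largest level. If $j$ lies in no $E_d$, then $|y_j|\le\tau_D$. Otherwise $|y_j|\le\tau_{d/2}$ for the smallest $d$ with $j\in E_d$. Hence
$$\|y\|\le\tau_D\varphi(M)+\sum_{d\ge2}\tau_{d/2}\,\varphi(|E_d|),$$
and it remains to use $\varphi(d')\le\lceil d'/d\rceil\varphi(d)$. $\square$

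Finally, let $\operatorname{KL}(\alpha,\alpha'):=\alpha\log(\alpha/\alpha')-\alpha+\alpha'$ for $\alpha\ge0$, $\alpha'>0$. We use the standard inequality
$$\operatorname{KL}(\alpha,\alpha')\ge\frac{(\alpha-\alpha')^2}{2\max\{\alpha,\alpha'\}}, \tag{6}$$
and the fact that $\operatorname{KL}(\alpha,\alpha')$ decreases when $\alpha'$ moves toward $\alpha$.

## 3. A linear system with priced rows

Let $B$ be a real $m\times n$ matrix with rows $B_j$, and let $P:=|B|$. Row $j$ has a *price* $\pi_j$, and $\pi(E):=\sum_{j\in E}\pi_j$. The columns are partitioned into sets $I_1$ and $I_2$, and $P_2$ denotes $P$ with the columns in $I_1$ replaced by zeros.

Let $\Theta\ge2$ bound $m$, $n$, the row sums of $P$, and all $\pi_j$ and $1/\pi_j$. Put
$$\beta:=\frac1{2\Theta},\qquad L:=\log\frac2\beta>2,\qquad \eta:=\frac1{1000L},\qquad\omega:=\frac1{3L\Theta^2},$$
and
$$v(u):=B(u-\beta\mathbf 1).$$
We call $(Pu)_j$ the *load* of row $j$. For $u\ge\beta\mathbf 1$ we have $|v(u)|\le Pu$.

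Throughout this section $u^*\in[\beta,1]^n$ is an unknown point with $v(u^*)=0$, and
$$e_j:=((Pu^*)_j-1)_+ .$$
The algorithm maintains a point $u$, a set $J$ of *active* rows, weights $w_j$ and accounts $\Lambda_j$. The weights are positive on $J$ and zero off $J$. With $h(\alpha):=\alpha(1-\log\alpha)$, applied entrywise, we associate with a pair $(u,w)$ the vectors
$$s:=\omega\mathbf 1+P^tw,\qquad V(u):=\mathbf 1+Ph(u),\qquad z:=w\circ V(u),\qquad v:=v(u). \tag{7}$$
Bars, primes and the superscript $+$ on $(u,w)$ carry over to $s$, $z$ and $v$. To *purge* means to remove from $J$ every row with $\Lambda_j\ge\pi_j$ or $w_j\ge\pi_j$, and to set its weight to zero.

**Algorithm 3.1.**

**Initialization:** *Let $u=\beta\mathbf 1$, $J=\{1,\dots,m\}$, and $w_j=\omega$, $\Lambda_j=0$ for all $j$.*

**Iterative step:** *For $k=1,\dots,K$ do the following.*

*1. Prediction. Put $\bar w_j=w_j\exp(\eta v_j)$ and $\xi=s\circ\log u-\eta B^tz$. Choose a closed convex set $Y\subseteq R^{I_2}$ containing $u^*_{I_2}$; it may change with $k$. Let $\bar u$ minimize*
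$$\Phi(u'):=-\langle\bar s,h(u')\rangle-\langle\xi,u'\rangle+\sum_{j\in J}\pi_j\big((P_2u')_j-2\big)_+ \tag{8}$$
*over $\{u'\in[\beta,1]^n\mid u'_{I_2}\in Y\}$, and record $\bar u^k:=\bar u$. With $\mu:=P_2\bar u$, write the optimality condition as*
$$\bar s\circ\log\bar u=\xi-P_2^t\lambda-\zeta . \tag{9}$$
*Here $\zeta$ is normal to the feasible set at $\bar u$ and $0\le\lambda_j\le\pi_j$. Moreover $\lambda_j=0$ if $j\notin J$ or $\mu_j<2$, and $\lambda_j=\pi_j$ if $j\in J$ and $\mu_j>2$.*

*2. Correction. Let $J'=\{j\in J\mid\mu_j\le2\}$. Put $w_j^+=w_j\exp(\eta\bar v_j)$ for $j\in J'$ and $w_j^+=\bar w_j$ otherwise. Define $u^+$ by*
$$s^+\circ\log u^+=\bar s\circ\log\bar u+\eta\sum_{j\in J'}(z_j-\bar z_j)B_j . \tag{10}$$
*Replace $w$ by $w^+$, and $u$ by $u^+$ clipped to $[\beta,1]^n$. Add $\lambda$ to $\Lambda$ and purge.*

*3. Unloading. While $O:=\{j\in J\mid (Pu)_j>4\}$ is nonempty, put $g=\sum_{j\in O}\pi_jP_j$ and*
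$$u_i(\tau)=\max\{\beta,\;u_i\exp(-\tau g_i/s_i)\}.$$
*Take the smallest $\tau\in[0,1]$ with $\langle g,u(\tau)\rangle=2\pi(O)$, or $\tau=1$ if there is none. Replace $u$ by $u(\tau)$, add $\tau\pi_j$ to $\Lambda_j$ for $j\in O$, and purge.*

At the start of every iterative step,
$$u\in[\beta,1]^n,\qquad\text{and}\qquad (Pu)_j\le4,\quad w_j<\pi_j\quad\text{for }j\in J. \tag{11}$$
In place of Fejér-monotonicity we follow the potential
$$\Psi(u,w):=\langle w,V(u^*)\rangle+\sum_is_i\operatorname{KL}(u_i^*,u_i)\ \ge0 . \tag{12}$$
Clipping does not increase $\Psi$. Removing row $j$ decreases $\Psi$ by at least $w_j$, because $V(u^*)\ge\mathbf 1$.

**Lemma 3.2.** *The unloading loop makes at most $1+3\log_2\Theta$ passes. Before its purge, a pass increases $\Psi$ by at most $\sum_{j\in O}\tau\pi_j(e_j-1)$.*

**Proof.** Loads do not increase in the loop, so $O$ only shrinks. If $\tau=1$, all of $O$ is purged and the loop ends. Otherwise the price-weighted mean load on $O$ becomes $2$, so the next set $O$ has at most half the price. As $1/\Theta\le\pi(O)\le\Theta^2$, the first claim follows.

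For almost every $\tau'\in[0,\tau]$, the derivative of $\sum_is_i\operatorname{KL}(u^*_i,u_i(\tau'))$ is the sum of $g_i(u_i^*-u_i(\tau'))$ over those $i$ with $u_i(\tau')>\beta$. The omitted terms are nonnegative, since $u_i^*\ge\beta$. Hence the derivative is at most
$$\langle g,u^*-u(\tau')\rangle\le\sum_{j\in O}\pi_j(1+e_j)-2\pi(O).$$
Integration proves the second claim. $\square$

On $[\beta/2,2]$ we have $0\le h(\alpha)\le(1+L)\alpha$ and $|h'(\alpha)|\le L$. Therefore, for $u'\in[\beta/2,2]^n$,
$$1\le V_j(u')\le1+(1+L)(Pu')_j,\qquad\text{and}\quad V_j(u')\le31L\ \text{ if }(Pu')_j\le20. \tag{13}$$

**Lemma 3.3.** *For $j\in J$, the numbers $w_j,\bar w_j,w_j^+$ are within a factor $e^{14\eta}<2$ of each other, and $(P\bar u)_j\le8+\mu_j$. Moreover $u^+\in[\beta/2,2]^n$. For $j\in J'$, the loads of row $j$ at $u$, $\bar u$ and $u^+$ are at most $20$.*

**Proof.** Suppose that $s''_i\log\alpha''=s'_i\log\alpha'+\eta\chi$, where $\alpha'\in[\beta,1]$, $|\log(s'_i/s''_i)|\le14\eta$ and $|\chi|\le62Ls_i''$. Then
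$$|\log\alpha''-\log\alpha'|\le(e^{14\eta}-1)L+62\eta L<\log2. \tag{14}$$

By (11) and (13), $|v_j|\le4$ and $z_j\le31Lw_j\le62L\bar w_j$ for $j\in J$. For $i\in I_1$, the coordinate $\bar u_i$ is $\exp(\xi_i/\bar s_i)$ clipped to $[\beta,1]$, so (14) gives $\bar u_i\le2u_i$. Thus $(P\bar u)_j\le8+\mu_j$.

For $j\in J'$ it follows that $|\bar v_j|\le(P\bar u)_j\le10$. This proves the claim on the weights, and it also gives $|z_j-\bar z_j|\le62Lw_j^+$. Applying (14) to (10) yields $\bar u/2\le u^+\le2\bar u$, which proves the rest. $\square$

The next lemma is the main estimate.

**Lemma 3.4.** *In every iterative step, $\Psi(u^+,w^+)\le\Psi(u,w)+\sum_j\lambda_j(e_j-\tfrac12)$.*

**Proof.** Consider the function
$$f(u,z):=\sum_{j\in J}\Big(z_j\log\frac{z_j}{V_j(u)}-z_j\Big)-\omega\sum_ih(u_i).$$
At the point $(u,z)$ associated with $(u,w)$ by (7), its partial gradients are $s\circ\log u$ and $(\log w_j)_{j\in J}$. Direct substitution shows that the Bregman distance of $f$ between the points associated with $S'=(u',w')$ and $S=(u,w)$ is
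$$D(S',S)=\omega\sum_i\operatorname{KL}(u_i',u_i)+\sum_{j\in J}D_j(S',S),$$
where
$$D_j(S',S):=V_j(u')\operatorname{KL}(w_j',w_j)+w_j\sum_iP_{ji}\operatorname{KL}(u_i',u_i)\ge0. \tag{15}$$
In particular $\Psi(S)=D((u^*,0),S)$. The three-point identity for Bregman distances reads
$$\Psi(S')-\Psi(S)+D(S',S)=\langle s'\circ\log u'-s\circ\log u,\;u'-u^*\rangle+\sum_{j\in J}z_j'\log\frac{w_j'}{w_j}. \tag{16}$$

Write $\bar S=(\bar u,\bar w)$ and $S^+=(u^+,w^+)$. We apply (16) to the prediction and to the correction, using $B(u'-u^*)=v(u')$. By (9) and (10),
$$\begin{aligned}
\Psi(\bar S)-\Psi(S)+D(\bar S,S)&=\eta\sum_{j\in J}(\bar z_jv_j-z_j\bar v_j)+\langle P_2^t\lambda+\zeta,u^*-\bar u\rangle,\\
\Psi(S^+)-\Psi(\bar S)+D(S^+,\bar S)&=\eta\sum_{j\in J'}\big((z_j-\bar z_j)v_j^++z_j^+(\bar v_j-v_j)\big).
\end{aligned}$$
Since $u^*$ is feasible in (8), we have $\langle\zeta,u^*-\bar u\rangle\le0$. Also $(P_2u^*)_j\le1+e_j$. Adding the two identities gives
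$$\Psi(S^+)-\Psi(S)\le\sum_{j\in J'}\big(\eta X_j-D_j(\bar S,S)-D_j(S^+,\bar S)\big)+\eta\sum_{j\in J\setminus J'}(\bar z_jv_j-z_j\bar v_j)+\sum_{j}\lambda_j(1+e_j-\mu_j), \tag{17}$$
where
$$X_j:=(z_j^+-\bar z_j)(\bar v_j-v_j)-(\bar z_j-z_j)(v_j^+-\bar v_j).$$

*Rows in $J'$.* Fix $j\in J'$. Let $(S'',S')$ be either $(\bar S,S)$ or $(S^+,\bar S)$, and put $\Delta:=D_j(S'',S')$. By Lemma 3.3, the two loads are at most $20$ and the two weights lie in $[w_j/2,2w_j]$. The Cauchy–Schwarz inequality and (6) give
$$\Big(\sum_iP_{ji}|u_i''-u_i'|\Big)^2\le40\cdot2\sum_iP_{ji}\operatorname{KL}(u_i'',u_i')\le\frac{160\Delta}{w_j}.$$
Hence
$$|v_j''-v_j'|\le13\sqrt{\Delta/w_j},\qquad |V_j(u'')-V_j(u')|\le13L\sqrt{\Delta/w_j}.$$
By (6), (13) and (15),
$$V_j(u'')\,|w_j''-w_j'|\le\sqrt{124Lw_j\Delta}\le8L\sqrt{w_j\Delta}.$$
Since $z_j''-z_j'=V_j(u'')(w_j''-w_j')+w_j'(V_j(u'')-V_j(u'))$, we get $|z_j''-z_j'|\le34L\sqrt{w_j\Delta}$. Consequently
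$$\eta|X_j|\le884\,\eta L\sqrt{D_j(\bar S,S)D_j(S^+,\bar S)}\le D_j(\bar S,S)+D_j(S^+,\bar S),$$
and the first sum in (17) is nonpositive. If $j\in J'$ and $\lambda_j>0$, then $\mu_j=2$. So row $j$ contributes at most $\lambda_j(e_j-1)$ to (17).

*Rows in $J\setminus J'$.* Here $\mu_j>2$ and $\lambda_j=\pi_j$. The load $\ell:=(P\bar u)_j$ satisfies $2<\ell\le8+\mu_j\le5\mu_j$. By (13), $\bar z_j\le2w_j(1+(1+L)\ell)\le4Lw_j\ell$. Therefore
$$\eta(\bar z_jv_j-z_j\bar v_j)\le\eta\,(16Lw_j\ell+31Lw_j\ell)\le\pi_j\mu_j/4 .$$
So row $j$ contributes at most $\pi_j(1+e_j-\tfrac34\mu_j)\le\lambda_j(e_j-\tfrac12)$. $\square$

We can now state what the algorithm achieves.

**Theorem 3.5.** *Let $\hat u:=\frac1K\sum_{k=1}^K\bar u^k$, and let $E$ be the set of rows removed by Algorithm 3.1. Then*
$$v_j(\hat u)\le\frac{4000L^2}K\quad\text{for }j\notin E,\qquad\qquad\pi(E)\le2+4\sum_j\pi_je_j. \tag{18}$$
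*Apart from the minimization of (8), the algorithm uses $O(KL)$ products by $B$, $P$, $P_2$ and their transposes.*

**Proof.** A row in $J\setminus J'$ has $\lambda_j=\pi_j$ and is purged at once. So a row $j\notin E$ belongs to $J'$ in every step, and its final weight is $\omega\exp(\eta Kv_j(\hat u))<\pi_j$. Since $\log(\pi_j/\omega)\le4L$, the first inequality follows.

We have $h\le1$ and $\operatorname{KL}(\cdot,\beta)\le L$ on $[\beta,1]$. The initial potential is therefore at most
$$\omega\big(m(1+\Theta)+L(n+m\Theta)\big)\le1 .$$
Let $E_w\subseteq E$ consist of the rows that had $w_j\ge\pi_j$ when they were removed. Summing Lemmas 3.2 and 3.4 over the run, we obtain for the final accounts
$$0\le1+\sum_j\Lambda_j(e_j-\tfrac12)-\pi(E_w).$$
Each increment of $\Lambda_j$ is at most $\pi_j$ and is followed by a purge, so $\Lambda_j\le2\pi_j$. On $E\setminus E_w$ we have $\Lambda_j\ge\pi_j$. Hence $\pi(E)/2\le1+2\sum_j\pi_je_j$.

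The prediction, the correction and each unloading pass take $O(1)$ products. The count now follows from Lemma 3.2. $\square$

## 4. An algorithm for the SCFPP

We first place all the constraints in the image space. Let $A\ge0$ be an $M\times N$ matrix whose rows are split into blocks $A_1,\dots,A_q$ of heights $M_1,\dots,M_q$. Block $\nu$ carries a symmetric norm $\|\cdot\|_{(\nu)}$ and a radius $R_\nu>0$. Let $\tau_{\nu,d}$ be the corresponding numbers of Lemma 2.3.

Let $G\le\min\{M,\,q(1+\log_2M)\}$ be the total number of levels of all the blocks. Put
$$\Theta:=7(M+N)^3,\qquad c:=\sum_\nu A_\nu^t\mathbf 1/R_\nu .$$
Zero columns of $A$ play no role, so we assume that $c>0$.

We apply Section 3 with $I_1=\{1,\dots,N\}$ and $I_2=\{N+1,\dots,N+M\}$. A point $u$ represents the pair $(x(u),y(u))$ given by
$$x_i=\frac{2M}{c_i}(u_i-\beta),\qquad y_j=2R_\nu(u_{N+j}-\beta)\quad\text{for $j$ in block }\nu. \tag{19}$$
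For every row $j$ of block $\nu$ and every level $d$ of that block, $B$ has two rows, defined by
$$v_{(j,d,\pm)}(u)=\pm\frac{(Ax-y)_j}{4\tau_{\nu,d}}. \tag{20}$$
Their price is $1/d$ if $d\ge2$, and $7G$ if $d=1$.

Since $\tau_{\nu,d}\ge R_\nu/M$ and $A_{ji}\le R_\nu c_i$, the entries of $P$ are at most $M^2/2$. So $\Theta$ meets the requirements of Section 3. A product by $B$, $P$ or their transposes costs one product by $A$ or $A^t$, while $P_2$ does not involve $A$.

**Algorithm 4.1.**

**Initialization:** *Given $\varepsilon\in(0,1)$, $\theta>0$ and directed operators $T_1,\dots,T_r$ on $R^M$, initialize Algorithm 3.1 for the system (20), with $K=\lceil240000\,GL^2/\varepsilon\rceil$.*

**Iterative step:** *Perform the step of Algorithm 3.1, choosing $Y$ as follows. Start with $Y=R^{I_2}$. Let $\bar u$ minimize (8) and put $\bar y=y(\bar u)$. If $\|T_j\bar y-\bar y\|_2>\theta$ for some $j$, add to $Y$ the constraint $y(u)\in H(\bar y,T_j\bar y)$ and minimize again. Otherwise accept $Y$.*

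**Output:** *$x=x(\hat u)$ and $y=y(\hat u)$.*

The choice of $Y$ is a cutting plane loop in the manner of Kelley [15]. Let $F_\theta$ be the set (5) for the box $\Omega=\prod_\nu[0,2R_\nu]^{M_\nu}$.

**Theorem 4.2.** *Let $A\geq0$ and let $T_1,\dots,T_r$ be directed. Assume that some $x^*\ge0$ satisfies $Ax^*\in Q=\cap_j\operatorname{Fix}T_j$ and $\|A_\nu x^*\|_{(\nu)}\le R_\nu$ for all $\nu$. Then Algorithm 4.1 returns $x\ge0$ and $y\in\operatorname{conv}F_\theta$ with*
$$\|A_\nu x-y_\nu\|_{(\nu)}\le\varepsilon R_\nu,\qquad\nu=1,\dots,q. \tag{21}$$
*It uses $O(q\,\varepsilon^{-1}\log^4(M+N))$ products by $A$ and $A^t$. Each operator is evaluated at most $(M+N)^{O(1)}\varepsilon^{-1}(1+\max_\nu R_\nu/\theta)^2$ times.*

*If $Q$ is any closed convex set and $Y$ is given directly by the constraint $y(u)\in Q$, then (21) and the count of products remain valid, and $y\in Q$.*

**Proof.** Let $u^*$ represent $(x^*,Ax^*)$. We have $\langle c,x^*\rangle=\sum_\nu\|A_\nu x^*\|_1/R_\nu\le M$ and $\|A_\nu x^*\|_\infty\le R_\nu$. Hence $u^*\in[\beta,1]^{N+M}$, and clearly $v(u^*)=0$. Every set $Y$ contains $u^*_{I_2}$, because the operators are directed.

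The cutting plane loop uses no products by $A$. The function $\Phi$ is $\omega$-strongly convex on the box, and its modulus there is at most $\Theta^{O(1)}$. A new cut moves $\bar y$ by at least $\theta$, so it raises the minimum of $\Phi$ by at least $\frac\omega2\big(\theta/(2\max_\nu R_\nu)\big)^2$. This bounds the number of evaluations. The accepted points $y(\bar u^k)$ lie in $F_\theta$, or in $Q$ in the last case of the theorem, and $y$ is their average. Also $x\ge0$ by (19).

The load of row $(j,d,\pm)$ at $u^*$ is at most $(Ax^*)_j/(2\tau_{\nu,d})+1/2$. Therefore
$$e_{(j,d,\pm)}\le\tfrac12\big((Ax^*)_j/\tau_{\nu,d}-1\big)_+ .$$
By Lemma 2.3(i), each level of each block contributes at most $1$ to the sum in (18). Theorem 3.5 gives $\pi(E)\le6G$. In particular, no row of level $1$ is removed.

Let $E_{\nu,d}$ consist of those $j$ in block $\nu$ for which one of the rows $(j,d,\pm)$ was removed. Then $E_{\nu,1}=\varnothing$ and $\sum_{d\ge2}|E_{\nu,d}|/d\le6G$. Put $\varepsilon'=4000L^2/K$. For $j\notin E_{\nu,d}$, (18) gives $|(Ax-y)_j|\le4\varepsilon'\tau_{\nu,d}$. By Lemma 2.3(ii),
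$$\|A_\nu x-y_\nu\|_{(\nu)}\le4\varepsilon'R_\nu(2+13G)\le60G\varepsilon'R_\nu\le\varepsilon R_\nu .$$
The number of products is $O(KL)=O(GL^3/\varepsilon)$. $\square$

We return to Problem 1.1 through a product space, as in [9, 19]. Distances in $R^N$ and $R^M$ are measured in symmetric norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$.

**Theorem 4.3.** *Let the operators of Problem 1.1 be directed, with $U_i-I$ and $T_j-I$ closed at $0$. Assume that a solution $x^*$ satisfies $\|x^*\|_{(1)}\le R_1$ and $\|\,|A|\,|x^*|\,\|_{(2)}\le R_2$. For every $\varepsilon\in(0,1)$ there is a $\theta_0>0$, independent of $A$, with the following property. For $\theta\le\theta_0$, Algorithm 4.1 in a product space yields a point $x$ satisfying (4) after*
$$O(\varepsilon^{-1}\log^4(M+N))$$
*products by $A$, $|A|$ and their transposes. If $A\ge0$ and $x^*\ge0$, it suffices that $\|Ax^*\|_{(2)}\le R_2$, and one obtains $x\ge0$ using only $A$ and $A^t$.*

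**Proof.** Suppose first that $A\ge0$ and $x^*\ge0$. Apply Theorem 4.2, with accuracy $\varepsilon/2$, to the two blocks $I$ and $A$. Use the operators $(y_1,y_2)\mapsto(U_iy_1,y_2)$ and $(y_1,y_2)\mapsto(y_1,T_jy_2)$. They are directed, inherit closedness, and have the common fixed point set $C\times Q$. By Lemma 2.2, for small $\theta$ the vectors $y_1$ and $y_2$ are within $\varepsilon R_1/2$ of $C$ and $\varepsilon R_2/2$ of $Q$, respectively. This gives (4).

In general put $A^\pm=(|A|\pm A)/2$ and $x=x'-x''$ with $x',x''\ge0$. Use the four blocks
$$x',\qquad x'',\qquad A^+x'+A^-x'',\qquad A^-x'+A^+x'' .$$
The differences of the first two and of the last two are $x$ and $Ax$. At the positive and negative parts of $x^*$, the blocks are bounded entrywise by $|x^*|$ or by $|A||x^*|$.

Lift an operator $T$ to the corresponding pair of blocks by
$$\hat T(y',y''):=(y'+d/2,\;y''-d/2),\qquad d:=T(y'-y'')-(y'-y'').$$
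Its fixed points are the pairs whose difference is fixed by $T$. For such a pair $\hat z=(z',z'')$ and for $\hat y=(y',y'')$,
$$\langle\hat T\hat y-\hat y,\hat T\hat y-\hat z\rangle=\tfrac12\langle d,\,T(y'-y'')-(z'-z'')\rangle\le0 .$$
So $\hat T$ is directed, and it inherits closedness. We conclude as before, with accuracy $\varepsilon/4$. $\square$

Closedness is used only to choose $\theta$. For $E$-$\delta$ operators, Lemma 2.2 turns any $\theta$ into an explicit bound on the constraint functions at $y$.

## 5. A lower bound

We now show that Theorem 4.2 is optimal up to its logarithmic factor, already for one block. The algorithm is given $Q$ completely. It may multiply arbitrary real vectors by $A$ and $A^t$, and it receives exact answers.

**Theorem 5.1.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for every $a\in[1,\infty]$ and $\varepsilon\in(0,\varepsilon_0)$, there are $M,N\le\varepsilon^{-7}$ and $R>0$ with the following property. Consider all compact convex sets $Q\subseteq R^M$ and all $M\times N$ matrices $A\ge0$ for which some $x^*\ge0$ satisfies $Ax^*\in Q$ and $\|Ax^*\|_a\le R$. Suppose that on each such instance a randomized algorithm returns, with probability at least $2/3$, a point $x\ge0$ with*
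$$\min_{y\in Q}\|Ax-y\|_a\le\varepsilon R. \tag{22}$$
*Then it makes at least $c_0/\varepsilon$ products in the worst case.*

The proof hides a chain of pointers in the columns of $A$. Its induction follows Nisan and Wigderson [18], and its Gaussian conditioning is of the kind used in [21].

Put
$$K=\lfloor1/(360\varepsilon)\rfloor,\quad n=K^6,\quad W=2^{K^3},\quad\gamma=1/(40K),\quad\sigma=K^{-2},\quad\kappa=n^{-1/a},$$
and write $[n]=\{1,\dots,n\}$. Asymptotic notation refers to $K\to\infty$. By Hoeffding's inequality, for large $K$ there are $b_1,\dots,b_W\in\{\pm1\}^n$ with $|\langle b_j,b_{j'}\rangle|\le\gamma n$ for $j\ne j'$.

Choose a map $g:[W]\to[n]$ and indices $\mathcal J(l,i)\in[W]$, for $l\in[K]$ and $i\in[n]$, uniformly and independently. For each *layer* $l$, let $S_l$ be the $n\times n$ matrix with columns $b_{\mathcal J(l,i)}$. Let $Z_l=S_l+\sigma N_l$, where the $N_l$ are independent standard Gaussian matrices. With probability $1-o(1)$ all entries of all $\sigma N_l$ have modulus at most $\gamma$. In that case we call the instance *good*.

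For $x=(x_1,\dots,x_K)\in(R^n)^K$, let the $l$-th part of $Ax$ be
$$\big(x_l,\ \langle\mathbf 1,x_l\rangle,\ \kappa(2\cdot\mathbf 1\mathbf 1^t+Z_l)x_l\big).$$
Let $\mathbf e_i$ denote the coordinate vectors. Let $Q$ be the convex hull of all vectors whose $l$-th part is
$$\big(\mathbf e_{i_l'},\ 1,\ \kappa(2\cdot\mathbf 1+b_{j_l'}+f_l)\big).$$
Here $j_1',\dots,j_K'\in[W]$ are arbitrary, $i_1'=1$, $i_{l+1}'=g(j_l')$ and $\|f_l\|_\infty\le\gamma$. Of the random data, $Q$ depends only on $g$.

The *hidden path* is defined by $i_1=1$, $j_l=\mathcal J(l,i_l)$ and $i_{l+1}=g(j_l)$. For a good instance $A\ge0$, and $x^*=(\mathbf e_{i_1},\dots,\mathbf e_{i_K})$ satisfies $Ax^*\in Q$ and $\|Ax^*\|_a\le R:=6K^{1/a}$.

**Lemma 5.2.** *If the instance is good and $x\ge0$ satisfies (22), then $i_K$ is the position of the largest entry of $x_K$.*

**Proof.** Take $y\in Q$ attaining the minimum in (22), and let $\varepsilon_l$ be the $\ell_a$ norm of the $l$-th part of $Ax-y$. By Hölder's inequality, $\sum_l\varepsilon_l\le6\varepsilon K\le1/60$.

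Write $y$ as a convex combination of generators of $Q$. Let $\alpha_l$ be the total weight of those with $i_l'=i_l$, and $\alpha_l'$ that of those with $j_l'=j_l$. Then $\alpha_1=1$ and $\alpha_{l+1}\ge\alpha_l'$. With $m_l=\langle\mathbf 1,x_l\rangle$ we have
$$(x_l)_{i_l}\ge\alpha_l-\varepsilon_l,\qquad|m_l-1|\le\varepsilon_l .$$
Apply the functional $\langle b_{j_l},\cdot\rangle/(\kappa n)$, whose dual norm is $1$, to the third components of the $l$-th parts. Put $\rho=\langle b_{j_l},\mathbf 1\rangle/n\in[-1,1]$. On $Ax$ the value is at least $2\rho m_l+(x_l)_{i_l}-2\gamma m_l$. On $y$ it is at most $2\rho+\alpha_l'+2\gamma$. The two values differ by at most $\varepsilon_l$, so
$$\alpha_{l+1}\ge\alpha'_l\ge\alpha_l-5\varepsilon_l-4\gamma .$$
Hence $(x_K)_{i_K}\ge1-\frac1{12}-\frac1{10}>m_K/2$. $\square$

**Lemma 5.3.** *An algorithm that knows $g$ and makes at most $K-2$ products outputs $i_K$ with probability $o(1)$.*

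**Proof.** We may fix the random choices of the algorithm and assume that it makes exactly $K-2$ products.

*Passing to a noisy oracle.* A product by $A$ or $A^t$ is determined by one product by each $Z_l$ or each $Z_l^t$. In a given layer, let $\mathcal U$ and $\mathcal V$ be the spans of the earlier left and right queries. A new right query $\psi$ may be taken to be zero or a unit vector orthogonal to $\mathcal V$. The component of $Z_l\psi$ in $\mathcal U$ is already known. Conditionally on $g$, $\mathcal J$ and the past, the component of $N_l$ in $\mathcal U^\perp\otimes\mathcal V^\perp$ is still standard Gaussian. So the rest of the answer is distributed as the projection onto $\mathcal U^\perp$ of $S_l\psi$ plus fresh noise. Left queries are symmetric.

We may therefore use the following oracle instead. In each step the algorithm names vectors $\psi_l,\psi_l'$ in the unit ball, for every $l$. It receives $S_l\psi_l$ and $S_l^t\psi'_l$, with independent Gaussian noise of variance $\sigma^2$ added to each coordinate.

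Next we round all queries to a $K^{-11}$-net of the unit ball with at most $(3K^{11})^n$ points. Since $\|S_l\|_2\le n$, this changes probabilities by at most $2K^2nK^{-11}/\sigma=o(1)$. For large $K$ there are now at most $\exp(K^9)$ query sequences.

Let $\Pi_k$ be the list of queries and answers in the first $k$ steps. By Bayes' formula, the law of $\mathcal J$ given $(g,\Pi_k)$ is a product over the layers. Its $l$-th factor depends only on the queries and answers in layer $l$. Let $\Delta_k(l,i)$ be the total variation distance from the uniform law to the law of $g(\mathcal J(l,i))$ given $(g,\Pi_k)$.

*Most pointers stay nearly uniform.* We claim that, for all $k$ and $l$,
$$\mathbb E\,\frac1n\sum_i\Delta_k(l,i)=O(K^{-2}\log K). \tag{23}$$
In one step, layer $l$ returns $2n$ numbers. Each is a signal of modulus at most $\sqrt n$ plus noise. Together they carry at most $n\log(1+n/\sigma^2)=O(n\log K)$ information about $\mathcal J(l,\cdot)$, and the other layers carry none. The columns are independent a priori. Hence, averaged over $i$, the information about $\mathcal J(l,i)$ in $(g,\Pi_k)$ is $O(K\log K)$.

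Let $(\varpi_j)_{j\in[W]}$ be the posterior law of $\mathcal J(l,i)$. Call $j$ *heavy* if $\varpi_j>W^{-1/2}$, and *light* otherwise. If $\chi$ is the total heavy mass, then the relative entropy of $\varpi$ with respect to the uniform law is at least $\frac\chi2\log W-1$. So the mean of $\chi$, averaged over $i$, is $O(K^{-2}\log K)$.

Now fix $\varpi$ and let $g$ be uniformly random. The squares of the light masses sum to at most $W^{-1/2}$. By Hoeffding's inequality, $g$ sends to every point of $[n]$ a light mass within $1/(nK^2)$ of $(1-\chi)/n$, except with probability
$$2n\exp\big(-2\sqrt W/(n^2K^4)\big). \tag{24}$$
Outside this exception, $\Delta_k(l,i)\le\chi+K^{-2}$.

In the actual run the queries depend on $g$. However, on the event that a particular query sequence is asked, the joint law of $g$ and the answers is dominated by their law when that sequence is prescribed in advance. Under the latter law they are independent. So the exception has probability at most $\exp(K^9)$ times (24), which is $o(K^{-2})$. This proves (23).

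*Following the path.* Let $\delta_k$ be the expected total variation distance from the uniform law to the law of $i_{k+2}$ given $(g,\Pi_k)$. Before any query there is no heavy mass, so $\delta_0=\mathbb E\Delta_0(1,1)=O(K^{-2})$.

The index $i_{k+2}$ is determined by $g$ and the layers $1,\dots,k+1$. Given $(g,\Pi_{k+1})$ it is independent of layer $k+2$. By convexity of total variation,
$$\delta_{k+1}\le\mathbb E\,\Delta_{k+1}(k+2,i_{k+2}).$$
Given $(g,\Pi_k)$, the function $\Delta_{k+1}(k+2,\cdot)$ depends only on the new answers in layer $k+2$, and these are independent of $i_{k+2}$. Its values lie in $[0,1]$. Hence
$$\delta_{k+1}\le\delta_k+\mathbb E\,\frac1n\sum_i\Delta_{k+1}(k+2,i).$$
By (23), $\delta_{K-2}=O(K^{-1}\log K)$. The probability of naming $i_K$ is at most $1/n+\delta_{K-2}=o(1)$. $\square$

**Proof of Theorem 5.1.** The dimensions are $N=Kn$ and $M=K(2n+1)$. By Lemma 5.2, an algorithm as in the theorem finds $i_K$ with probability at least $2/3-o(1)$. By Lemma 5.3, for large $K$ it needs more than $K-2$ products. $\square$

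## 6. Applications and special cases

For inconsistent problems it is customary [5, 8] to minimize a proximity function. Given nonempty closed convex sets $C_i$ and $Q_j$ and positive weights $\alpha_i$ and $\beta_j$, let
$$\mathcal P(x):=\sum_i\alpha_i\operatorname{dist}(x,C_i)^2+\sum_j\beta_j\operatorname{dist}(Ax,Q_j)^2,$$
with Euclidean distances. Put $\bar\alpha=\sum_i\alpha_i$ and $\bar\beta=\sum_j\beta_j$.

**Corollary 6.1.** *Let $A\ge0$, $R>0$ and $\varepsilon\in(0,1)$, and let the sets be known. With $O(\varepsilon^{-1}\log(2/\varepsilon)\log^4(M+N))$ products one can find $x\ge0$ such that*
$$\sqrt{\mathcal P(x)}\le\sqrt{\mathcal P(x^*)}+2\varepsilon R$$
*for every $x^*\ge0$ with $\bar\alpha\|x^*\|_2^2+\bar\beta\|Ax^*\|_2^2\le R^2$.*

**Proof.** Let $\mathbf Ax=(\bar\alpha^{1/2}x,\bar\beta^{1/2}Ax)$. Then $\sqrt{\mathcal P(x)}=F(\mathbf Ax)$ for a known convex $1$-Lipschitz function $F$.

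For a number $\rho$, run the last variant of Theorem 4.2 with one Euclidean block of radius $R$ and the set $\{F\le\rho\}$. Call the run successful if it returns $x$ with $F(\mathbf Ax)\le\rho+\varepsilon R$. An infeasible program (8) counts as a failure. The bound on the number of products holds for every run, since its proof does not use $u^*$.

A run can fail only if $\rho<F(\mathbf Ax^*)$. Bisect the interval $[F(0)-2R,F(0)]$. Its left end is below $F(\mathbf Ax^*)$, and $x=0$ serves for its right end. After $O(\log(2/\varepsilon))$ runs the interval has length at most $\varepsilon R$, and the point found for its right end is as required. $\square$

The Euclidean case can be read in terms of preconditioning. Rescaling the variables by a positive diagonal matrix $D$ replaces the numerator in (3) by $\|AD\|_2\|D^{-1}x^*\|_2$, which is at least $\|Ax^*\|_2$. If $A\ge0$ has no zero column and $x^*>0$, the Perron–Frobenius theorem shows that equality holds for $D_{ii}^2=x_i^*/(A^tAx^*)_i$. This best scaling depends on the unknown solution. Algorithm 4.1 matches the resulting count, up to logarithms, without knowing it.

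Consider next a consistent system $l\le Ax\le b$, $x\ge0$, with $A\ge0$ and $b>0$. Dividing the rows by $b$ and using the maximum norm, Theorem 4.2 gives $x\geq0$ with
$$l-\varepsilon b\le Ax\le(1+\varepsilon)b$$
after $O(\varepsilon^{-1}\log^4(M+N))$ products. Arbitrary convex constraints on $Ax$ may be added without changing this count, as long as the problem remains consistent. The error is relative to the upper bounds, so we claim nothing about covering constraints whose rows have no upper bound.

In the IMRT model of [6], one can use a block for each anatomical structure. A structure with a maximal dose is given the maximum norm, and that dose is its radius. An upper bound on the equivalent uniform dose (EUD) with exponent $a\ge1$ is a bound on an $\ell_a$ norm, so it supplies both the norm and the radius of its block. Suppose that every structure has an upper bound of one of these kinds and that the prescription is feasible. Then the last variant of Theorem 4.2 meets each of these upper bounds up to the factor $1+\varepsilon$. On every structure $\nu$, the dose is within $\varepsilon R_\nu$ of a single dose distribution that satisfies all the convex dose constraints. The number of dose calculations depends on the accuracy, on the number of structures and logarithmically on the dimensions, but not on the entries of the dose matrix.

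## References

[1] Z. Allen-Zhu, L. Orecchia: Nearly linear-time packing and covering LP solvers, Math. Program. 175 (2019) 307–353.

[2] H. H. Bauschke, P. L. Combettes: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[3] A. Beck, M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[4] D. Boob, S. Sawlani, D. Wang: Faster width-dependent algorithm for mixed packing and covering LPs, arXiv:1909.12387 (2019).

[5] C. Byrne: Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[6] Y. Censor, T. Bortfeld, B. Martin, A. Trofimov: A unified approach for inversion problems in intensity-modulated radiation therapy, Phys. Med. Biol. 51 (2006) 2353–2365.

[7] Y. Censor, T. Elfving: A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

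[8] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld: The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005) 2071–2084.

[9] Y. Censor, A. Segal: The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[10] D. Chakrabarty, C. Swamy: Approximation algorithms for minimum norm and ordered optimization problems, in: Proc. 51st ACM Symposium on Theory of Computing (2019).

[11] M. B. Cohen, A. Sidford, K. Tian: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, in: Proc. 12th Innovations in Theoretical Computer Science Conference (2021).

[12] J. Diakonikolas, G. Kornowski: Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805 (2026).

[13] J. Diakonikolas, C. Li, S. Padmanabhan, C. Song: A fast scale-invariant algorithm for non-negative least squares with non-negative data, in: Advances in Neural Information Processing Systems 35 (2022).

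[14] A. Jambulapati, K. Tian: Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627 (2023).

[15] J. E. Kelley: The cutting-plane method for solving convex programs, J. Soc. Indust. Appl. Math. 8 (1960) 703–712.

[16] M. W. Mahoney, S. Rao, D. Wang, P. Zhang: Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time, in: Proc. 43rd International Colloquium on Automata, Languages, and Programming (2016) 52:1–52:14.

[17] A. Nemirovski: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[18] N. Nisan, A. Wigderson: Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993) 211–219.

[19] G. Pierra: Decomposition through formalization in a product space, Math. Program. 28 (1984) 96–115.

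[20] J. Sherman: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, in: Proc. 49th ACM Symposium on Theory of Computing (2017) 452–460.

[21] M. Simchowitz, A. El Alaoui, B. Recht: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, in: Proc. 50th ACM Symposium on Theory of Computing (2018).

[22] P. Tseng: A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.
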